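# Decayed MCMC Filtering Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact filtering in a dynamic Bayesian network (DBN) with $n$ state variables takes time exponential in $n$. Decayed MCMC, a Gibbs sampler on trajectories that favours recent variables, is known to converge in a time independent of the length of the history, but the known bound has no useful dependence on $n$. We prove bounds that are free of both, for bounded-degree networks with positive transition probabilities. If the one-step posterior transitions satisfy a log-Sobolev inequality, then $O(n)$ updates achieve any fixed error per variable if and only if the filter forgets its past. Both conditions hold whenever the dynamics heal local perturbations and each sensor is below a fixed strength, however strongly the variables interact. On lattices of every dimension we prove that physical and computational mixing are equivalent: the dynamics heal if and only if the Gibbs sampler on trajectories has a uniform log-Sobolev constant. Decayed MCMC then samples the whole belief state in nearly linear time. On expanders the equivalence fails, but decayed MCMC still converges.

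## 1 Introduction

Consider a hidden Markov process whose state $X_t$ consists of $n$ variables, each depending on a few variables of the previous time slice. Given evidence $y_{1:T}$, we want the belief state $P(X_T|y_{1:T})$. A useful algorithm must reach any prescribed accuracy at a cost that is bounded in $T$ and moderate in $n$. Exact methods and ordinary particle filters both take time exponential in $n$.

Marthi *et al.* [2002] proposed *decayed MCMC*, which runs a Gibbs sampler on the trajectory and visits the $j$-th most recent slice with frequency proportional to $j^{-1-\delta}$. Their guiding idea was that if the *physical* chain forgets its past, then the *computational* chain should quickly get the present right. They proved a bound independent of $T$ by treating each slice as one variable. Its constant depends on an overlap between conditional laws of whole slices, which is typically exponentially small in $n$. The idea was thus left unproved for the large networks that motivate approximate filtering.

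The extension is not routine. A long trajectory of a small network is a one-dimensional spin system and has no phase transitions. A trajectory of a large network can have them, because the Gibbs sampler conditions each variable on its children as well as its parents. Even a network that forgets everything in two steps can become a low-temperature Ising model when some of its variables are held fixed.

This paper establishes the idea for large networks. After reviewing earlier work (Section 2) and defining the model (Section 3), we prove three results in Section 4.

1. For any graph and sensors of any bounded strength, suppose that each one-step posterior transition satisfies a log-Sobolev inequality. Then decayed MCMC converges at a rate free of $n$ and $T$ exactly when the filter forgets at such a rate (Theorem 1).
2. Suppose that the physical dynamics *heal*: a change to one variable can be made to die out by a local coupling. Then, below a sensor strength independent of $n$, decayed MCMC reaches error $\epsilon$ per variable in $n\,\mathrm{poly}(1/\epsilon)$ updates, on any graph and for every evidence sequence (Theorem 2).
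3. On graphs of polynomial growth, healing is *equivalent* to a uniform log-Sobolev inequality for the Gibbs sampler on trajectories (Theorem 3). With weak sensors, $O(n\log^{2+\delta}(n/\epsilon))$ updates then sample the entire belief state to total variation error $\epsilon$.

Section 5 shows that the restrictions on sensors and growth in Theorem 3 cannot be dropped. Section 6 concludes.

## 2 Inference and mixing in large networks

Boyen and Koller [1998] keep the belief state in factored form, at the price of an error that further computation does not remove. Rebeschini and van Handel [2015] proved that a block particle filter has local error independent of $n$ and $T$. They allow strong sensors but require every variable to be nearly independent of its parents. On lattices of dimension two or more, their cost bound is superpolynomial in $1/\epsilon$. Our Theorems 2 and 3 concern the complementary regime of strong interactions and weak sensors.

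The standard routes to a dimension-free log-Sobolev inequality are strong spatial mixing [Lu and Yau, 1993; Martinelli, 1999] and spectral independence [Blanca *et al.*, 2022]. Both require decay of correlations under arbitrary boundary conditions, which healing networks need not have.

Contraction of a Markov chain gives concentration inequalities for its trajectories [Marton, 1996]. Under a further assumption on the time reversal, it gives entropy decay for the chain itself [Caputo *et al.*, 2024]. For probabilistic cellular automata, Louis [2004] relates temporal and spatial mixing in the attractive case, and Marcovici and Taati [2026] derive exponential ergodicity from a product invariant measure. None of these results bounds the mixing time of a Gibbs sampler on trajectories.

We borrow several techniques. Lemma 1 is a free-energy argument in the manner of Holley and Stroock [1977]; see also [Liu *et al.*, 2024]. Lemma 2 is a discrete relative of the recursions of Blower and Bolley [2006]. Lemma 6 is a version of the martingale method of Lu and Yau. The main new step toward Theorem 3 is Lemma 5, which turns forgetting on average into forgetting under every conditioning on the distant future.

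## 3 Decayed MCMC for factored states

### 3.1 The model and the algorithm

The sites form a graph with $n$ vertices. Write $B(v,r)$ for a ball, and assume $|B(v,1)|\le\Delta$. For $t\ge1$, the variable $u=(t,v)$ takes one of $q\ge2$ values. Its parents are the variables $(t-1,w)$ with $w\in B(v,1)$. Its conditional probability table $p_u$ may depend on $u$ and has all entries at least $\sigma>0$. The state $X_0$ is fixed. *Column* $v$ means all the variables at site $v$.

Each variable has a sensor, whose reading contributes a likelihood $\ell_u(X_u)>0$. The evidence has *strength* at most $\lambda$ if $\ell_u(a)\le e^\lambda\ell_u(b)$ for all $u,a,b$. It is otherwise arbitrary. Under the posterior $\pi=P(X_{1:T}|y_{1:T})$, the slices form a Markov chain with transitions

$$K_t(x,z)\propto e^{U_t(z)}\prod_v p_{(t,v)}(z^v|x)\,\ell_{(t,v)}(z^v),\qquad U_t(z)=\log P(y_{t+1:T}|X_t=z). \tag{1}$$

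Slice $t$ has *lag* $T+1-t$. Fix $\delta>0$ and let $g(j)\propto j^{-1-\delta}$ be a distribution on $1,\dots,T$. Starting from any trajectory, the algorithm is:

```
repeat nN times
  record X_T
  draw a lag from g and a site uniformly
  resample that variable given its Markov blanket
```

Each update is local, and $U_t$ is never computed. Let $\bar\nu$ be the law of the trajectory at a uniformly chosen recording step.

For two laws on a slice, let $\bar d$ be the smallest expected fraction of disagreeing variables over all couplings. It bounds the average error of the single-variable marginals, and the total variation distance $\|\cdot\|$ is at most $n\bar d$. Let $\mathrm{Err}(N)$ be the $\bar d$-distance between the laws of $X_T$ under $\bar\nu$ and $\pi$, maximized over starting trajectories.

### 3.2 Physical mixing

We use two notions of forgetting. The first concerns the conditioned process.

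**Filter forgetting.** For $W<T$, put

$$\omega(W)=\max_{x,x'}\ \bar d\big(\pi(X_T|X_{T-W}=x),\ \pi(X_T|X_{T-W}=x')\big),$$

and put $\omega(W)=0$ for $W\ge T$.

The second concerns only the dynamics, without evidence.

**Healing.** The DBN *heals*, with integer parameters $k,r\ge1$ and $\theta<1$, if for each time $s$ there is a nonnegative matrix $a$, with all row and column sums at most $\theta$, that has the following property. Whenever two states at time $s$ differ only at $v$, their trajectories over the next $k$ steps can be coupled so that

- they agree in all columns outside $B(v,r)$, and
- they disagree at $(s+k,w)$ with probability at most $a(v,w)$.

We may take $a(v,w)=0$ for $w\notin B(v,r)$.

Healing is a multi-step path coupling condition [Bubley and Dyer, 1997] on the physical chain. With $k=1$ it covers networks in which the influences into and out of each variable sum to less than one. With larger $k$, a perturbation may grow before it dies. For example, an attractive network on $\mathbb Z^d$ heals if its highest and lowest copies disagree at each site with probability $o(k^{-d})$ after $k$ steps.

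## 4 Mixing time bounds

### 4.1 Notation

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $q,\Delta,\sigma,\delta$, an upper bound on $\lambda$, and the constants in the hypotheses. They never depend on $n$, $T$ or the readings. Under $\pi$, each value of a variable has conditional probability at least $\sigma_0=\sigma^{\Delta+1}e^{-\lambda}$ given any set of other variables.

Let $f$ be a function on a finite product space. Write $f_i$ for the largest absolute difference $\nabla_if$ obtained by changing coordinate $i$. For $i\ne j$, write $f_{ij}$ for the largest absolute mixed difference $\nabla_i\nabla_jf$. Put

$$|f|_1=\max_i f_i,\qquad |f|_2=\max_i\sum_{j\ne i}f_{ij}.$$

Given a positive distribution $\rho$, by default $\pi$, let $E_\Lambda$ resample the coordinates in $\Lambda$ from their conditional law. Put $I_\Lambda(\nu)=\mathrm{KL}(\nu\|\nu E_\Lambda)$. This is the conditional relative entropy of $X_\Lambda$ given the rest, and it is convex in $\nu$. We say that $\rho$ satisfies $\mathrm{LS}(A)$ if

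$$\mathrm{KL}(\nu\|\rho)\le A\sum_i I_i(\nu)\quad\text{for all }\nu .$$

When single-variable conditionals are bounded below, this is equivalent, up to constants, to the log-Sobolev inequality for the Gibbs sampler with unit rates [Caputo *et al.*, 2015]. It implies a spectral gap of at least $c/A$. If all update rates are at least $w$, it makes relative entropy decay at rate at least $w/A$.

We use the bounds $2\|\nu-\rho\|^2\le \mathrm{KL}(\nu\|\rho)\le4\|\nu-\rho\|^2/\min\rho$ and four standard facts.

**(F1)** If $\min\rho\ge c$, then $\rho$ satisfies $\mathrm{LS}(1/c)$. This is the bounded perturbation principle [Holley and Stroock, 1987] applied to the uniform law.

**(F2)** $\mathrm{LS}(A)$ implies $(\nu f-\rho f)^2\le\frac A2\,\mathrm{KL}(\nu\|\rho)\sum_if_i^2$, by Herbst's argument [Boucheron *et al.*, 2013].

**(F3)** Let $\rho$ be proportional to a product measure times $e^G$. Suppose that $(G_{ij})$ is dominated by a symmetric nonnegative matrix with row sums at most $1/2$, and let $D$ be the sum of all powers of that matrix, including the identity. Then $|\mathrm{Cov}_\rho(f,h)|\le\sum_{i,j}f_iD_{ij}h_j$ [Föllmer, 1982]. If the single-variable conditionals are also at least $c$, then $\mathrm{LS}(A)$ holds with $A$ depending only on $c$ [Marton, 2019].

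**(F4)** Call two variables *adjacent* if they occur in a common table. Each is adjacent to at most $\Delta'=3\Delta^2$ others. When two Gibbs samplers share their randomness, a disagreement spreads only along successive updates of adjacent variables. If the rates are at most $w$, the expected number of such sequences of length $l$ that end at a given variable by time $\tau$ is at most $(\Delta'w\tau)^l/l!$. For $nN$ steps of our algorithm, the same count gives $(\Delta'N)^l/l!$.

### 4.2 Arbitrary networks

We first show that decayed MCMC quickly becomes almost stationary at a typical recent variable. This needs no mixing assumption. Let $\Lambda_W$ be the set of variables of lag at most $W$.

**Lemma 1** *For $W\le\sqrt N$ and every start, $\sum_{u\in\Lambda_W}I_u(\bar\nu)\le CnW^{1+\delta}N^{-1/2}$.*

**Proof:** Let $R=\lceil\sqrt N\rceil$ and $\Lambda=\Lambda_R$, so that $0\le I_\Lambda\le CnR$. Consider an update at $u$.

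If $u\in\Lambda$, the chain rule gives $I_\Lambda(\nu E_u)=I_\Lambda(\nu)-I_u(\nu)$. If $u$ has lag at least $R+2$, then $E_u$ commutes with $E_\Lambda$, so $I_\Lambda$ does not increase.

If $u$ has lag $R+1$, write $I_\Lambda(\nu)$ as $-\mathbb E_\nu\log\pi(X_\Lambda|X_{\Lambda^c})$ minus the conditional Shannon entropy of $X_\Lambda$ given $X_{\Lambda^c}$. Replacing $X_u$ changes the first term by at most $2\log(1/\sigma_0)$ and the second by at most $\log q$.

By convexity, one step from $\nu$ therefore increases $I_\Lambda$ by at most

$$Cg(R+1)-\sum_{u\in\Lambda}\frac{g(\mathrm{lag}\,u)}{n}I_u(\nu),$$

where $g(R+1)=0$ if $R\ge T$. Averaging over the $nN$ steps and using convexity again,

$$\sum_{u\in\Lambda}\frac{g(\mathrm{lag}\,u)}nI_u(\bar\nu)\le \frac{CR}N+Cg(R+1)\le CN^{-1/2}.$$

On $\Lambda_W$ we have $g\ge cW^{-1-\delta}$. ■

Next we peel off slices, starting at the present, where variables have no children.

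**Lemma 2** *If every $K_t(x,\cdot)$ satisfies $\mathrm{LS}(A)$, then $I_{\Lambda_W}(\nu)\le C^W\sum_{u\in\Lambda_W}I_u(\nu)$ for all $\nu$.*

**Proof:** Let $H_t=\mathbb E_\nu\,\mathrm{KL}\big(\nu(X_t|X_{1:t-1})\,\|\,K_t(X_{t-1},\cdot)\big)$, and let $H_{T+1}=0$. By the chain rule, $I_{\Lambda_W}(\nu)$ is the sum of the $H_t$ over the last $W$ slices. It suffices to show that

$$H_t\le C\sum_vI_{(t,v)}(\nu)+CH_{t+1}. \tag{2}$$

For $u=(t,v)$, let $Z$ consist of all other variables in slices $1,\dots,t$, and put $J_u=\mathbb E_\nu\mathrm{KL}(\nu(X_u|Z)\|\pi(X_u|Z))$. The hypothesis gives $H_t\le A\sum_vJ_{(t,v)}$. For $t=T$ this is (2).

For $t<T$, let $X_{\rm ch}$ be the children of $u$. Given $Z$, apply (F1) to the two-coordinate law of $(X_u,X_{\rm ch})$, whose atoms under $\pi$ are at least $\sigma_0^{\Delta+1}$. The term for $X_u$ given $(Z,X_{\rm ch})$ averages to at most $I_u(\nu)$ by convexity, since $(Z,X_{\rm ch})$ contains the Markov blanket of $u$. Hence

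$$J_u\le CI_u(\nu)+C\,\mathbb E_\nu e_v^2,\qquad e_v=\|\nu(X_{\rm ch}|X_{1:t})-\pi(X_{\rm ch}|X_{1:t})\|.$$

Fix $X_{1:t}$. For each $v$ choose an event $B_v$, depending on the children of $(t,v)$, to which $\nu$ gives conditional probability $e_v$ more than $\pi$ does. The function $f=\sum_ve_v1_{B_v}$ has $\sum_if_i^2\le\Delta^2\sum_ve_v^2$, and its two conditional means differ by $\sum_ve_v^2$. Applying (F2) to $K_{t+1}$ and averaging gives $\mathbb E_\nu\sum_ve_v^2\le CH_{t+1}$. This proves (2). ■

**Theorem 1 (Forgetting and marginal mixing)** *If every $K_t(x,\cdot)$ satisfies $\mathrm{LS}(A)$, then for all $N,W\ge1$,*

$$\mathrm{Err}(N)\le\omega(W)+C^WN^{-1/4}.$$

*Conversely, without this hypothesis, $\omega(W)\le2\,\mathrm{Err}(N)+2(\Delta'N)^W/W!$.*

Thus, over any family of problems with common constants, $\mathrm{Err}(N)\to0$ uniformly if and only if $\omega(W)\to0$ uniformly.

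**Proof:** We may assume $W\le\sqrt N$, since otherwise the first bound exceeds one. Let $\Lambda=\Lambda_W$. By Lemma 2, every conditional law of $X_\Lambda$ given the rest satisfies $\mathrm{LS}(C^W)$. For a function $f$ of $X_T$ with $|f|_1\le1$, apply (F2) conditionally and then Lemmas 1 and 2:

$$|\bar\nu f-\bar\nu E_\Lambda f|\le\big(C^Wn\,I_\Lambda(\bar\nu)\big)^{1/2}\le C^WnN^{-1/4}.$$

Under both $\bar\nu E_\Lambda$ and $\pi$, the law of $X_T$ is a mixture of the laws in the definition of $\omega(W)$; if $W\ge T$, the two coincide. So $|\bar\nu E_\Lambda f-\pi f|\le n\omega(W)$. Kantorovich duality gives the first claim.

For the converse, let $W<T$ and start from $\pi(\cdot|X_{T-W}=x)$. This law is stationary for the sampler that skips updates in slice $T-W$. By (F4), that sampler and the real one disagree at a given variable of slice $T$ with probability at most $(\Delta'N)^W/W!$. Hence $\pi(X_T|X_{T-W}=x)$ is within $\mathrm{Err}(N)+(\Delta'N)^W/W!$ of $\pi(X_T)$ for every $x$. ■

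### 4.3 Healing dynamics

We now derive both hypotheses from the physical dynamics. First we note that healing can be iterated and is unaffected by distant changes to the network. Put $R_m=m(r+k)+2$.

**Lemma 3** *Suppose that the DBN heals, and let two states at time $s$ differ only at $v$. Alter the tables outside $B(v,R_m)$ arbitrarily, keeping the same parents and allowing zeros. The two trajectories over the next $mk$ steps can be coupled so that they agree outside $B(v,mr)$ and have at most $\theta^m$ expected disagreements at time $s+mk$. For $m=1$, the bounds $a(v,w)$ still hold.*

**Proof:** Without alterations this is path coupling. After each block of $k$ steps, join the two states by single-site changes and compose the corresponding couplings.

Restrict this coupling to the columns in $B(v,mr+2)$. Their marginal laws are unaffected by the alterations, because their ancestors after time $s$ lie in $B(v,R_m)$. No table involves both a column in $B(v,mr)$ and a column outside $B(v,mr+2)$. The conditional law of the remaining columns is therefore the same for both copies, and we draw them once for both. ■

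**Lemma 4** *If the DBN heals, there is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, we have $|U_t|_1+|U_t|_2\le C\lambda$ for all $t$, and $\omega(W)\le Ce^{-cW}$.*

**Proof:** Attach to each variable $u$ an independent *noise* $\xi_u$, consisting of one draw from each row of $p_u$. The parents select which draw becomes $X_u$. Fixing $\xi_u$ amounts to altering the table of $u$.

Write $U=U_{s+k}$ and $U'=U_s$. Then $U'(x)=\log\mathbb E_\xi e^{G(x,\xi)}$, where

$$G(x,\xi)=U(X_{s+k})+\sum_{s<t\le s+k}\sum_v\log\ell_{(t,v)}(X_t^v)$$

and the trajectory starts from $X_s=x$. Put $\eta=|U|_1+|U|_2+\lambda$, and assume for now that it is small.

Each coordinate of $(x,\xi)$ affects at most $C$ variables of the block, and each variable depends on at most $C$ coordinates. If coordinates $i,j$ affect disjoint sets of variables, then $G_{ij}$ is at most the sum of $U_{vw}$ over the affected pairs in the last slice. For each $i$, only $C$ coordinates $j$ fail this condition, and for them $G_{ij}\le2G_i$. Thus $|G|_1+|G|_2\le C\eta$.

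Let $\mathbb E_v$ average over the noise in $B(v,R_1)$, with the other noise fixed. Let $\nabla_v$ denote a change in $x^v$. Lemma 3 gives

$$|\mathbb E_v\nabla_vG|\le\theta|U|_1+C\lambda. \tag{3}$$

Call $v,w$ *far* if their distance exceeds $2(R_1+k)$. In that case, with the noise outside $B(v,R_1)\cup B(w,R_1)$ fixed, the two changes act on disjoint, independent parts of the trajectory. Coupling these parts independently gives

$$|\mathbb E_v\mathbb E_w\nabla_v\nabla_wG|\le\sum_{v'\ne w'}a(v,v')\,a(w,w')\,U_{v'w'}. \tag{4}$$

Interpolate $G(x,\cdot)$ linearly between the two values of $x^v$, with parameter $\alpha$, and between those of $x^w$, with parameter $\beta$. Let $\langle\cdot\rangle$ be expectation under the noise law tilted by the exponential of the interpolant. Differentiation gives

$$\nabla_vU'=\int_0^1\langle\nabla_vG\rangle\, d\alpha,\qquad \nabla_v\nabla_wU'=\int_0^1\!\!\int_0^1\big[\langle\nabla_v\nabla_wG\rangle+\mathrm{Cov}(\partial_\alpha G,\partial_\beta G)\big]\,d\alpha\, d\beta .$$

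Under the tilt, the conditional law of the noise in one or two balls of radius $R_1$ is within $C\eta$ of its untilted law. So (3) and (4) also bound the tilted expectations, up to errors $C\eta G_v$ and $C\eta G_{vw}$. By (F3), the covariance is at most $\sum_{i,j}G_{vi}D_{ij}G_{jw}$, where $i,j$ range over noise coordinates. The sum of this over $w$ is at most $C\eta^2$. For the at most $C$ sites $w$ that are not far from $v$, use $U'_{vw}\le2|U'|_1$. Altogether,

$$|U'|_1\le\theta|U|_1+C_0(\lambda+\eta^2),\qquad |U'|_2\le\theta|U|_2+C_0(|U|_1+\lambda+\eta^2)$$

for some constant $C_0\ge1$. The seminorm $[U]=|U|_1+\frac{1-\theta}{2C_0}|U|_2$ therefore satisfies

$$[U']\le\tfrac{1+\theta}2[U]+C(\lambda+[U]^2).$$

For the last $k$ times $t$, the same integral formulas, with $U_T=0$ and without (3) and (4), give $[U_t]\le C\lambda$. For small $\lambda$, backward induction now gives $[U_t]\le C\lambda$ for all $t$, which also keeps $\eta$ small.

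Finally, let $f$ be a function of slice $s+k$, and put $f'=K_{s+1}\cdots K_{s+k}f$ and $F(x,\xi)=f(X_{s+k})$. Interpolating $F$ as well as $G$,

$$\nabla_vf'=\int_0^1\big[\langle\nabla_vF\rangle+\mathrm{Cov}(F,\nabla_vG)\big]\,d\alpha .$$

As above, the first term is at most $(\theta+C\lambda)|f|_1$ in absolute value. By (F3), the second is at most $C\lambda|f|_1$. So $k$ steps contract $|\cdot|_1$ when $\lambda$ is small, and the same formula shows that fewer steps expand it by at most $C$. Kantorovich duality gives the bound on $\omega$. ■

**Theorem 2** *If the DBN heals, there are $\lambda_0>0$ and $C$, independent of $n$ and $T$, with the following property. For all evidence of strength at most $\lambda_0$ and all $\epsilon\le1/2$, we have $\mathrm{Err}(N)\le\epsilon$ whenever $N\ge\epsilon^{-C}$. In particular, $\mathrm{poly}(n/\epsilon)$ updates sample the entire belief state to total variation error $\epsilon$.*

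**Proof:** By (1), Lemma 4 and (F3), every $K_t(x,\cdot)$ satisfies $\mathrm{LS}(C)$. Apply Theorem 1 with $W=\lceil C\log(1/\epsilon)\rceil$. For the last claim, replace $\epsilon$ by $\epsilon/n$. ■

### 4.4 Conditioning on the distant future

From now on, assume *polynomial growth*: $|B(v,R)|\le b(R):=(2R+1)^d$ for all $v,R$. Order the variables by time, and arbitrarily within each slice.

Healing says that the present has little effect on a *typical* future. A Gibbs sampler, however, may be conditioning on an exponentially unlikely future. We show that even such a future cannot steer the present. The reason is that a deviation from the dynamics is soon forgotten, so it is cheaper to deviate later. The relative entropy must then grow geometrically along a nested family of regions, and polynomial growth leaves no room for this.

**Lemma 5** *Suppose that the DBN heals. For every $m\ge1$ and every variable $u$, there is a set $Q_u\ni u$, containing no variable earlier than $u$ and lying within distance $Cm^C$ of $u$ in time and space, with the following property. Under the prior, given any values of all variables outside $Q_u$, the law of $X_u$ is within $Ce^{-cm}$ of $p_u(\cdot|\text{parents})$ in total variation.*

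**Proof:** Shift time so that $u=(1,o)$. Fix the variables before $u$, which we call the past, and let $\mu$ be the prior given the past. We may take the horizon as large as we like, because dropping the conditioning on late variables only averages the conditional laws in question.

*Pyramids.* Let $M=R_m+4$, and define

$$h_j(v)=\max\{0,\ j-\lfloor \mathrm{dist}(v,o)/M\rfloor\},\qquad P_j=\{(t,v):1\le t\le h_j(v)\}\setminus\text{past}.$$

Heights at sites within distance $M$ differ by at most one. Hence $P_j$ together with the past is closed under taking parents, and all children of $P_{j-2}$ lie in $P_j$. Set

$$\kappa=\big(2\Delta\, b(2M)\,b(4M)\log(1/\sigma)\big)^{-1},\qquad L=1+\lceil m/\kappa\rceil(mk+5),\qquad Q_u=P_L .$$

Then $\kappa\le1$, and $1/\kappa$ and $L$ are polynomial in $m$.

Let $\nu$ be $\mu$ conditioned on the given values outside $P_L$, and put $H_j=\mathrm{KL}(\nu(X_{P_j})\|\mu(X_{P_j}))$. For $j\ge1$ and $j'=j+mk+5\le L$, we claim that

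$$(1+\kappa)H_j\le H_{j'}+\zeta,\qquad \zeta=2\Delta^2\theta^m\,b(LM). \tag{5}$$

The lemma follows from this. Indeed, $H_L\le|P_L|\log(1/\sigma)$, so iterating (5) gives $H_1\le2^{-m}H_L+\zeta/\kappa\le Ce^{-cm}$. Since $u\in P_1$, Pinsker's inequality applies.

*Changing one column.* Let $O=P_{j'}\setminus P_{j'-2}$ and $Z=P_{j'-2}\setminus P_{j'-4}$. Generate the variables of $P_{j'}\setminus P_j$ from a configuration $x$ on $P_j$ and independent noise. Along a directed path in $P_{j'}\setminus P_j$, the quantity $t-h_j(v)$ stays in $[1,mk+5]$. Over $M$ steps it would rise by at least $M-1\ge mk+5$. So each variable in this region depends only on noise and values of $x$ within distance $M$.

Change $x$ in one column $v$, and fix all noise outside $B(v,M)$. Run both copies with the same noise up to time $\tau=h_j(v)+1$. They then differ only in $B(v,2)$. After time $\tau$, no variable in $B(v,M)$ is fixed. We can therefore apply Lemma 3 to each of the at most $\Delta^2$ disagreements.

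With probability at least $1-\Delta^2\theta^m$, the copies then agree everywhere except in $B(v,M)$ at times before $\tau+mk$. This exceptional region misses $Z$, since a variable of $Z$ in $B(v,M)$ has time at least $h_{j'}(v)-4=\tau+mk$. So, for every value of the fixed noise, the two laws of $X_Z$ are within $\Delta^2\theta^m$.

*Changing all columns.* Colour the sites with $\chi=b(4M)$ colours so that sites of equal colour are more than $4M$ apart. Pass from $x$ to an arbitrary configuration $x'$ on $P_j$ one colour at a time.

For one colour, fix the noise outside the balls $B(v,M)$ around the changed columns. The pieces of $X_Z$ in the disjoint balls $B(v,2M)$ are then independent, each is affected by only one change, and the rest of $X_Z$ is determined. Couple the pieces optimally and independently. At most $b(LM)$ columns change, so the number $F$ of pieces that fail to agree satisfies $\mathbb Ee^F\le e^\zeta$.

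Compose the $\chi$ couplings. This couples $\mu(X_Z|x)$ and $\mu(X_Z|x')$ with Hamming distance $\mathrm{Ham}\le2b(2M)(F_1+\dots+F_\chi)$. By convexity and the choice of $\kappa$,

$$\mathbb E\,\sigma^{-\kappa\Delta\,\mathrm{Ham}}\le\mathbb E\,e^{(F_1+\dots+F_\chi)/\chi}\le e^\zeta .$$

Given $X_{P_{j'-2}}$, the law of $X_O$ depends only on $X_Z$. Changing one variable of $Z$ multiplies its probabilities by at most $\sigma^{-\Delta}$. Write $\alpha_x=\mu(X_O|x)$. The function $(\alpha,\alpha')\mapsto\sum\alpha^{1+\kappa}\alpha'^{-\kappa}$ is jointly convex, so

$$\mathbb E_{\alpha_x}(\alpha_x/\alpha_{x'})^\kappa\le e^\zeta\quad\text{for all }x,x'. \tag{6}$$

*Comparing entropies.* Let $\beta_x=\nu(X_O|x)$. By (6) and the variational formula for relative entropy,

$$\mathrm{KL}(\beta_x\|\alpha_{x'})=\mathrm{KL}(\beta_x\|\alpha_x)+\mathbb E_{\beta_x}\log\frac{\alpha_x}{\alpha_{x'}}\le\Big(1+\frac1\kappa\Big)\mathrm{KL}(\beta_x\|\alpha_x)+\frac\zeta\kappa .$$

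Average over $x\sim\nu$ and $x'\sim\mu$. By convexity, the left side becomes at least $\mathrm{KL}(\nu(X_O)\|\mu(X_O))$. This equals $H_{j'}$: only variables of $O$ have children outside $P_{j'}$, so the density of $\nu(X_{P_{j'}})$ with respect to $\mu(X_{P_{j'}})$ depends only on $X_O$. By the chain rule, the average of $\mathrm{KL}(\beta_x\|\alpha_x)$ is at most $H_{j'}-H_j$. Thus $\kappa H_{j'}\le(1+\kappa)(H_{j'}-H_j)+\zeta$, which is (5). ■

### 4.5 Physical and computational mixing are equivalent

The conclusion of Lemma 5 is local, so it survives weak evidence. The next lemma converts it into a global inequality.

**Lemma 6** *For each $u$, let $Q_u\ni u$ contain no earlier variable, and let $S_u$ be the Markov blanket of $Q_u$. Suppose that each $Q_u$ meets at most $\Gamma\ge1$ of the sets $S_l$, and each $S_u$ meets at most $\Gamma$ of the sets $Q_l$. Suppose that $\varphi_u=\pi(X_u|X_{Q_u^c})$ is always within $\epsilon$ of a distribution determined by $X_{<u}$. If $24\epsilon\Gamma\le\sigma_0$, then for all $\nu$,*

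$$\mathrm{KL}(\nu\|\pi)\le\frac8{\sigma_0}\sum_uI_{Q_u}(\nu).$$

**Proof:** Let $\Psi(l,u)$ be the largest total variation change in $\pi(X_{S_u}|X_{\le l})$ caused by changing $X_l$. We first show that $\Psi$ has row and column sums at most $2\Gamma$.

Fix $X_{<l}$ and two values $a,a'$. On $Q_l^c$, the law given $X_l=a'$ has a density $h\propto\varphi_l(a')/\varphi_l(a)$ with respect to the law given $X_l=a$. This density is a function of $X_{S_l}$ with oscillation at most $(1+2\epsilon/\sigma_0)^2-1\le6\epsilon/\sigma_0$.

If $S_u$ misses $Q_l$, the mean of a function $f(X_{S_u})\in[0,1]$ changes by $\mathrm{Cov}(h,f\,|\,X_{<l},X_l=a)$. Expanding this covariance in martingale increments gives

$$\Psi(l,u)\le1\{Q_l\cap S_u\ne\emptyset\}+\frac{6\epsilon}{\sigma_0}\sum_{j>l}\Psi(j,l)\,\Psi(j,u).$$

Suppose that the submatrix of rows after $l$ has row and column sums at most $2\Gamma$. Then the submatrix of rows from $l$ onward has sums at most $\Gamma+24\epsilon\Gamma^2/\sigma_0\le2\Gamma$. Backward induction proves the claim. In particular, $\Psi$ has $\ell^2$ operator norm at most $2\Gamma$.

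Now put $e_u=\|\nu(X_u|X_{<u})-\pi(X_u|X_{<u})\|$ and $\bar e_u=(\mathbb E_\nu e_u^2)^{1/2}$. We have $\pi(X_u|X_{<u})=\mathbb E_\pi[\varphi_u|X_{<u}]$. Switching from $\pi$ to $\nu$ one variable at a time gives

$$\big\|\mathbb E_\nu[\varphi_u|X_{<u}]-\mathbb E_\pi[\varphi_u|X_{<u}]\big\|\le2\epsilon\sum_{l\ge u}\Psi(l,u)\,\mathbb E_\nu[e_l|X_{<u}].$$

By Pinsker's and Jensen's inequalities, the distance between $\nu(X_u|X_{<u})$ and $\mathbb E_\nu[\varphi_u|X_{<u}]$ has mean square at most $I_{Q_u}(\nu)/2$. Therefore

$$\bar e_u\le\big(I_{Q_u}(\nu)/2\big)^{1/2}+2\epsilon\sum_l\Psi(l,u)\,\bar e_l .$$

Since $4\epsilon\Gamma\le1/2$, taking $\ell^2$ norms gives $\sum_u\bar e_u^2\le2\sum_uI_{Q_u}(\nu)$. Finally, the chain rule gives $\mathrm{KL}(\nu\|\pi)\le(4/\sigma_0)\sum_u\bar e_u^2$. ■

**Theorem 3 (Equivalence Theorem)** *Consider a family of DBNs with common $q,\Delta,\sigma$ and growth exponent $d$. The following are equivalent. All constants are to be uniform over the family, the starting time and state, and the horizon.*

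- *(a) The dynamics heal.*
- *(b) With no evidence, the unit-rate single-variable Gibbs sampler on trajectories has spectral gap bounded below.*
- *(c) There are $\lambda_0>0$ and $A$ such that, for all evidence of strength at most $\lambda_0$, the posterior on trajectories satisfies $\mathrm{LS}(A)$.*

**Proof:** Assume (a), and take the sets of Lemma 5. Both $|Q_u|$ and $\Gamma$ are at most $Cm^C$. Evidence changes the conditional law on $Q_u$ by at most $\lambda|Q_u|$ in total variation. So we may take $\epsilon=Ce^{-cm}+\lambda Cm^C$ in Lemma 6. Choose $m$ large and then $\lambda_0\le1$ small, so that $24\epsilon\Gamma\le\sigma_0$. By (F1), $I_{Q_u}\le C\sum_{l\in Q_u}I_l$. Each variable lies in boundedly many $Q_u$, so (c) follows.

Clearly (c) implies (b).

Assume (b). Let $\mu,\mu'$ be the laws of $X_{s+1:s+k}$ from two states that differ only at $v$. The density $h=d\mu'/d\mu$ is at most $\sigma^{-\Delta}$ and depends only on the children of $(s,v)$. Let $Q$ consist of the variables in $B(v,k)$ at times strictly between $s$ and $s+k$. Let $\mathcal P_\tau$ be the Gibbs semigroup for $\mu$, and let $\mathcal P^Q_\tau$ be the version that updates only $Q$.

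Take $\tau=ck$ with $c$ small. By (F4), $\|\mathcal P_\tau h-\mathcal P^Q_\tau h\|_\infty\le Ce^{-ck}$. By (b), $\|\mathcal P_\tau h-1\|_{L^2(\mu)}\le Ce^{-ck}$. Since $E_Qh=E_Q\mathcal P^Q_\tau h$, the marginals of $\mu$ and $\mu'$ outside $Q$ are within $Ce^{-ck}$.

The columns outside $B(v,k)$ have exactly the same law under both. Couple them identically, then couple the last slice optimally given them, and then fill in $Q$. We may take $r=k$ and $a(v,w)=Ce^{-ck}$ for $w\in B(v,k)$. The row and column sums are at most $Ce^{-ck}b(k)$, which is below $1/2$ for large $k$. ■

To apply this, we adapt the percolation argument of Marthi *et al.* They freeze the distant past, whereas we speed it up.

**Corollary 1** *Under the conditions of Theorem 3, let $\lambda\le\lambda_0$ and $\epsilon\le1/2$. Run decayed MCMC from any trajectory for a Poisson number of steps, with a suitable mean of order $n\log^{2+\delta}(n/\epsilon)$. The final $X_T$ is then within $\epsilon$ of the belief state in total variation.*

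**Proof:** Work in continuous time, with rate $j^{-1-\delta}$ for each variable of lag $j$. The total rate is at most $Cn$. Fix an even $W$. Introduce a second sampler with rates $\max(j^{-1-\delta},W^{-1-\delta})$, started from $\pi$ conditioned to agree with the first on $\Lambda_W$. Its initial relative entropy is at most $CnW$. At time $\tau=c_0W^{2+\delta}$, condition (c) bounds its relative entropy by $CnWe^{-c_0W/A}$.

Let the two samplers share their randomness on $\Lambda_W$. Before a disagreement reaches slice $T$, it must first reach lag $W/2$. This requires a sequence of $W/2$ updates, all at rates at most $(W/2)^{-1-\delta}$. By (F4), its probability is at most $ne^{-W/2}$ if $c_0$ is small. Take $W$ of order $\log(n/\epsilon)$. ■

## 5 Limits of the results

We first consider strong sensors. Place a fresh fair coin at each vertex of a square grid at each time. At each edge, place a noisy exclusive-or of the two adjacent coins from the previous time. This network heals with $k=2$ and $\theta=0$.

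Conditioning the edge variables of one slice to be zero turns the preceding coins into a ferromagnetic Ising model. Its temperature is as low as we please if the noise is small. So strong spatial mixing fails, although Theorem 3 applies. Accurate sensors on the edges produce the same kind of posterior, whose spectral gap vanishes as $n$ grows [Martinelli, 1999]. Some bound on $\lambda$ is therefore necessary in (c).

Next we consider the growth assumption.

**Proposition 1** *There are healing networks, with fixed $q,\Delta,\sigma$ and with $k=1$ and $\theta=1/2$, whose prior on trajectories satisfies $\mathrm{LS}(A)$ only if $A\ge c\min(T,2^n)$.*

**Proof:** Take bounded-degree expanders in which every set of at most $\gamma n$ sites has a closed neighbourhood at least three times as large, for a fixed $0<\gamma\le1/3$ [Hoory *et al.*, 2006]. The variables are binary and $X_0$ is all ones. A variable equals one with probability $\beta=1/(2\Delta)$ if all its parents do, and with probability $\sigma<\beta$ otherwise. Each influence is at most $\beta$, so the network heals as stated.

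Let $F$ be the set of zeros. Let $\mathcal A$ be the event that slice $T$ has no zeros and every slice has at most $\gamma n$. Let $\nu=\pi(\cdot|\mathcal A)$, with no evidence. Since $\pi(\mathcal A)\le(2\beta^{2/3})^{nT}$ and $\beta\le1/6$, we have $\mathrm{KL}(\nu\|\pi)\ge cnT$.

On $\mathcal A$, let $F'$ be a union of connected components of $F$ under adjacency. By expansion, $F'$ has at least $2|F'|$ children that equal one. Setting $F'$ to ones stays in $\mathcal A$ and multiplies the probability by at least $(\beta^3/\sigma^2)^{|F'|}$.

Fix a set $S$. There are at most $2^{\Delta'j}$ sets of size $j$ that contain $S$ and whose components all meet $S$. Hence

$$\nu(F\supseteq S)\le\sum_{j\ge|S|}\big(2^{\Delta'}\sigma^2/\beta^3\big)^j .$$

For small $\sigma$ and large $n$, a union bound shows that a given slice has $\lfloor\gamma n\rfloor$ zeros with $\nu$-probability at most $2^{-n}$.

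Now $I_u(\nu)$ is at most $\log(1/\sigma_0)$ times the probability that flipping $u$ leaves $\mathcal A$. This can happen only in slice $T$ or in a slice with $\lfloor\gamma n\rfloor$ zeros. Thus $\sum_uI_u(\nu)\le Cn(1+T2^{-n})$. ■

For these networks, any lower bound on the log-Sobolev constant that is uniform in $T$ is exponentially small in $n$. The original analysis of decayed MCMC rests on such a bound. Theorem 2 still applies, because its proof works backward from the present.

## 6 Conclusions

We have shown that decayed MCMC escapes the curse of dimensionality for healing dynamics with weak sensors, on every bounded-degree graph. On graphs of polynomial growth, healing is exactly the condition for a uniform log-Sobolev inequality on trajectories.

The constants are large, and the threshold $\lambda_0$ given by the proofs is small. For stronger sensors, Theorem 1 applies but its hypotheses must be checked by other means. We do not know whether exponential ergodicity of local marginals can replace healing, or whether the polynomial dependence on $1/\epsilon$ in Theorem 2 can be made polylogarithmic on expanders.
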